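# THE COST OF ORDERING THE LOCAL MINIMA IN THE DC CUTTING ANGLE METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract:** The DC cutting angle method minimizes $f-g$ on an $n$-dimensional polytope, where $f$ is Lipschitz and $g$ is continuous and convex. It builds a saw-tooth underestimate $H$ of $f$ with slope $C$, and evaluates $f$ where $H-g$ is least. We ask how many evaluations of $g$ are needed for $K$ iterations, when $n$ is fixed and $C$ exceeds the Lipschitz constant of $f$. For $B$-Lipschitz convex $g$ there is a threshold. If $B<C$, then $O(K)$ evaluations suffice. If $B>C$ and $n\ge3$, then every deterministic implementation on the simplex needs $\Omega(K^{\lceil n/2\rceil})$ evaluations in the worst case. For $n\ge4$ we also give one program with non-Lipschitz $g$ on which $H$ acquires $\Omega(K^{\lfloor n/2\rfloor})$ local minima for every sufficiently large $C$. We then propose a safeguard with which an iteration needs $O(1)$ evaluations, for every continuous convex $g$. The number of its iterations matches the smallest saw-tooth certificate up to a constant factor and an additive logarithm.

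**Key words:** DC programming, cutting angle method, evaluation complexity.

**Mathematics Subject Classification:** 90C26, 90C56, 90C60.

## 1 Introduction

Cutting angle methods replace a Lipschitz function by a piecewise linear underestimate and maintain a list of its local minima (see [2, 3, 15]). Ferrer, Bagirov and Beliakov [8] adapted this approach to differences of convex (DC) functions $f-g$. Their algorithm, DCECAM, builds an underestimate $H$ of $f$ alone and orders the list by the values of $H-g$. Its attraction is that $g$ need not be Lipschitz.

An iteration evaluates $f$ once, but it evaluates $g$ at every new member of the list. For $K$ arbitrary points the underestimate has $O(K^{\lceil n/2\rceil})$ interior local minima, by a result of Boissonnat, Sharir, Tagansky and Yvinec [4]. This bound does not say what happens for the points that DCECAM selects. Nor does it say whether the convexity of $g$ can be used to skip evaluations.

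Earlier work has concentrated on the number of iterations. For Lipschitz objective functions, Hansen, Jaumard and Lu [10] compared the Piyavskii method with the best saw-tooth cover in one variable. Bouttier et al. [5] and Bachoc, Cesari and Gerchinovitz [1] obtained instance-dependent bounds in several variables, and Zhao [16] closed the logarithmic gap between the upper and lower bounds. These results need a Lipschitz bound for the whole objective function, at least around an optimizer. For DC programs, Pirani and Ulus [14] and Pirani [13] analyze the iterations of cutting plane methods that use subgradients. As far as we know, the cost of the order introduced in [8] has not been studied.

In this paper, we show that this order can be very expensive and that a small change removes the expense. Throughout, the dimension is fixed and the slope $C$ exceeds the Lipschitz constant of $f$.

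- For $n\ge3$, a second component with any Lipschitz constant above $C$ can produce the largest possible order of growth, $K^{\lceil n/2\rceil}$. In the worst case no deterministic implementation can do with fewer evaluations of $g$ (Theorem 4.1). Below $C$ the growth is linear (Corollary 6.1).
- For $n\ge4$ and non-Lipschitz $g$, increasing $C$ need not restore linear growth (Theorem 4.2).
- Moving the evaluation point down the saw-tooth gives $O(1)$ evaluations and $O(\log(C/\varepsilon))$ operations per iteration at precision $\varepsilon$, for every continuous convex $g$. Up to a constant factor and an additive logarithm, the number of evaluations is optimal on every instance among deterministic methods that only assume $f$ to be $C$-Lipschitz (Theorems 6.1 and 7.1).

Several ideas are borrowed. Points on skew lines are a classical source of large Voronoi diagrams (see [7]), and our task is to make the algorithm produce such points itself. The safeguard is the construction in Ekeland's principle [6]. The fact that well-spaced points have Voronoi diagrams of bounded degree, and the policy of preserving good spacing during insertion, come from mesh generation [11, 12].

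Section 2 fixes the notation. Section 3 describes DCECAM and makes a necessary correction to its selection rule. The lower bounds are proved in Section 4. The new algorithm is stated in Section 5, analyzed in Section 6 and implemented in Section 7. Section 8 contains closing remarks.

## 2 Preliminaries

Let $\Pi:=\{x\in\mathbb R^{n+1}:\sum_i x_i=1\}$, and let $S\subset\Pi$ be the unit simplex, with vertices $e_1,\dots,e_{n+1}$. For vectors $v$ with zero sum we use the simplicial distance and the maximum norm,
$$\gamma(v):=\max_i v_i,\qquad |v|:=\max_i|v_i|.$$
The function $\gamma$ is sublinear, and $\gamma(v)\le|v|\le n\gamma(v)$.

**Definition 2.1** *A function $f$ is $L$-Lipschitz if $f(x)-f(y)\le L\gamma(x-y)$ for all $x,y$ in its domain.*

In particular, a linear function whose coefficients are nonnegative and sum to $L$ is $L$-Lipschitz.

We consider the program
$$\text{minimize }\ \varphi(x):=f(x)-g(x)\quad\text{subject to: } x\in D,$$
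where $D\subset\Pi$ is an $n$-dimensional polytope, $f$ is $L$-Lipschitz, and $g$ is continuous and convex. We write $\varphi^*$ for the optimal value and put $\Delta:=\varphi-\varphi^*$. The function $f$ is convex in all our examples, but the upper bounds do not require this.

Fix $C>L$. The *support vector* and the *support function* at $p\in D$ are
$$l_i(p):=\frac{f(p)}C-p_i,\qquad h_p(x):=f(p)-C\gamma(p-x)=C\min_i\,(l_i(p)+x_i).$$
The function $h_p$ is concave and $C$-Lipschitz, and
$$(C-L)\,\gamma(p-x)\le f(x)-h_p(x)\le 2C|p-x|,\qquad x\in D.\tag{1}$$
For a sequence $x^1,x^2,\dots$ in $D$ we put $h_j:=h_{x^j}$ and
$$H_k:=\max_{j\le k}h_j,\qquad \alpha_k:=\min_D\,(H_k-g),\qquad u_k:=f(x^k)-H_{k-1}(x^k).$$
The numbers $\alpha_k$ are nondecreasing and at most $\varphi^*$. From (1),
$$|x^k-x^j|\ge \frac{u_k}{2C}\qquad\text{for } j<k.\tag{2}$$

The local minima of $H_k$ in $\operatorname{ri}D$ correspond to vertices of the union of the orthants $\{y\in\mathbb R^{n+1}:y\le l(x^j)\}$, $j\le k$. A union of $k$ equal axis-parallel cubes in $\mathbb R^d$, $d\ge2$, has complexity $O(k^{\lfloor d/2\rfloor})$ [4]. This gives the bound $O(k^{\lceil n/2\rceil})$, which we use only for comparison.

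## 3 The order used by DCECAM

All runs in this paper start with the vertices $x^1,\dots,x^\nu$ of $D$. By DCECAM we mean the iteration
$$x^{k+1}\in\operatorname*{argmin}_D\,(H_k-g),\qquad k\ge\nu,\tag{3}$$
with ties broken arbitrarily. It satisfies
$$u_{k+1}=\varphi(x^{k+1})-\alpha_k.\tag{4}$$
If $u_{k+1}=0$, then $x^{k+1}$ is optimal and the run stops.

Rule (3) is the one used in the convergence proof of [8, Lemma 6.2]. However, formula (23) of that paper minimizes $H_k-g$ only over the local minima of $H_k$. These rules differ, and the second one can fail.

**Example 3.1** Let $n=2$, $D=S$, $C=1$ and
$$f(x):=\tfrac34\max\{x_2,x_3\},\qquad g(x):=\max\{0,\tfrac12-2x_1\}.$$
On $S$ the initial support functions are $x_1-1$, $x_2-\frac14$ and $x_3-\frac14$. Suppose that all later points so far lie in $Q:=\{x\in S:x_2,x_3\le\frac14\}$. For $p\in Q$ we have $h_p(x)\le x_1-\frac5{16}$. Hence $H_k=\max\{x_2,x_3\}-\frac14$ on $\{x_1<\frac14\}$, and $H_k$ has no local minimum there.

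Thus $g$ vanishes at every local minimum, and the second rule selects a global minimizer of $H_k$. At that point $H_k\le H_k(e_1)=0$, so it again lies in $Q$. By induction the method never leaves $Q$, where $\varphi\ge0$. But $\varphi(0,\frac12,\frac12)=-\frac18$.

To carry out (3), it is enough to add some boundary points to the list.

**Definition 3.1** *A point $x\in D$ is a corner of $H_k$ if it is not the midpoint of a nondegenerate segment in $D$ on which $H_k$ is concave.*

**Lemma 3.1** *The minimum in (3) is attained at a corner. The corners in $\operatorname{ri}D$ are exactly the local minimizers of $H_k$ in $\operatorname{ri}D$.*

Proof. Take an extreme point $x$ of the convex hull of the compact set of minimizers. If $H_k$ were concave on a segment centered at $x$, then $H_k-g$ would be concave on it and minimal at its midpoint, hence constant. This contradicts the choice of $x$.

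Now let $x\in\operatorname{ri}D$. For each $j$ with $h_j(x)=H_k(x)$, let $I_j$ be the set of indices attaining the minimum in $h_j(x)$. For small $v$,
$$H_k(x+v)-H_k(x)=C\max_j\min_{i\in I_j}v_i.$$
If every singleton occurs among the $I_j$, the right side is $C\gamma(v)$. Then $x$ is a strict local minimizer, and so a corner. If $\{i\}$ does not occur, take $v_i=nt$ and all other coordinates equal to $-t$, with $t>0$ small. Then $H_k(x+v)=H_k(x)-Ct$ and $H_k(x-v)\le H_k(x)+Ct$, so $x$ is neither a local minimizer nor a corner. $\square$

## 4 Lower bounds for DCECAM

In this section $D=S$ and $m:=\lceil n/2\rceil$. We count only local minima in $\operatorname{ri}S$, so the additional boundary corners do not contribute to the counts.

### 4.1 A second component slightly steeper than the saw-tooth

By scaling we may take $C=1$.

**Theorem 4.1** *Let $n\ge3$ and $C=1$. There are a convex $\frac12$-Lipschitz function $f$ and a constant $\kappa>0$, depending only on $n$, with the following properties for every $B>1$.*

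*(a) There is a convex $B$-Lipschitz $g$ such that, in every run of DCECAM, $H_K$ has at least $\kappa K^m$ local minima in $\operatorname{ri}S$ for all large $K$.*

*(b) Let $K$ be large. Consider a deterministic procedure that knows $f$, has access to values and subgradients of $g$, and returns the first $K+1$ points of a run of DCECAM for every convex $B$-Lipschitz $g$. For some such $g$ it makes at least $\kappa K^m$ queries.*

Proof. *The functions.* For $j\le m$ let $E_j$ be the edge $[e_{2j-1},e_{2j}]$, and put
$$s_j:=x_{2j-1}+x_{2j},\qquad t_j:=\tfrac12(x_{2j-1}-x_{2j})\in[-\tfrac12,\tfrac12].$$
Let $q(t):=(|t|+t^2)/4$ and $T(a):=(3a+q(a))/2$. Define $\psi$ by
$$\psi(t):=-\tfrac3{13}t\quad(t\le0),\qquad \psi(T(a)):=\tfrac12(q(a)-a)\quad(0\le a\le\tfrac12).$$
Then $\psi'(T(a))=(2a-3)/(2a+13)$. Hence $\psi$ is convex, $|\psi'|\le\frac3{13}$, and $\psi''$ is bounded below by a positive constant on $(0,\frac12)$. Moreover $q(t)-\psi(t)\ge|t|/52$. For $1<b\le B$ put
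$$f:=\max_j\big[q(t_j)+\tfrac14(s_j-1)\big],\qquad g:=\max_j\big[\psi(t_j)+\tfrac b2(s_j-1)\big].$$
Both functions are convex. The subgradients of their terms have nonnegative coordinates with sums $\frac12$ and $b$ respectively. So $f$ is $\frac12$-Lipschitz and $g$ is $b$-Lipschitz. On $E_j$ they equal $q(t_j)$ and $\psi(t_j)$.

*The run stays on the edges.* Suppose that all non-initial points so far lie on the edges $E_j$. A point $p\in E_j$ with $t_j(p)=\tau$ has
$$h_p=q(\tau)-|t_j-\tau|+\tfrac12(s_j-1)\quad\text{on }S.$$
Let $w_j(t)$ be the maximum of $q(\tau)-|t-\tau|$ over the points evaluated on $E_j$. Then $-\frac5{16}\le w_j\le q$, and
$$H_k=\max_j\big[w_j(t_j)+\tfrac12(s_j-1)\big].\tag{5}$$
For even $n$ this maximum has one more term, $x_{n+1}-\frac54$, which comes from $e_{n+1}$.

On $E_j$ we have $H_k-g=(w_j-\psi)(t_j)$. At any point of $S$, an index $j$ attaining the maximum in $g$ gives
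$$H_k-g\ge(w_j-\psi)(t_j)+\tfrac12(b-1)(1-s_j).$$
So the next point also lies on an edge $E_j$. Since $|\psi'|<1$, it is a local minimizer of $w_j$.

*The points on one edge.* Initially the only local minimizer of $w_j$ is $t=0$, where $w_j-\psi=-\frac5{16}$. Put
$$a_0:=\tfrac12,\qquad a_{i+1}:=\tfrac12(a_i-q(a_i)),\qquad \tau_i:=T(a_i).$$
Then $\frac5{16}\le a_{i+1}/a_i\le\frac38$. Intersecting adjacent branches of $w_j$ gives two facts.

- If $0$ and $a_i$ are consecutive evaluated points, the local minimizer between them is $a_{i+1}$. There $w_j-\psi\le-a_{i+1}/2$.
- If $a_i$ and $a_{i-1}$ are consecutive evaluated points, the local minimizer between them is $\tau_i$. There $w_j-\psi=0$.

By induction, $\alpha_k<0$ for all $k$ and no $\tau_i$ is ever selected. Once $0$ has been evaluated on $E_j$, the nonnegative evaluated points on it are $0,a_0,\dots,a_{r_j}$ for some $r_j$.

Let $\eta:=-\alpha_K\le\frac5{16}$. By (4), a non-initial point $x^k$, $k\le K$, with parameter $t$ has $u_k\ge|t|/52+\eta$. The points with $\lambda\le u_k<2\lambda$ therefore satisfy $|t|\le104\lambda$, and by (2) there are $O(1)$ of them. Summing over $\lambda=\eta,2\eta,4\eta,\dots$ gives $K=O(\log(1/\eta))$. Thus
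$$\eta\le2^{-\kappa_0K}\tag{6}$$
with $\kappa_0>0$ depending only on $n$. For large $K$, the point $0$ has been evaluated on every edge and $a_{r_j+1}\le2\eta$. So every $r_j$ is $\Omega(K)$.

*Proof of (a).* For $I=(i_1,\dots,i_m)$ with $1\le i_j\le r_j$, define $z_I\in\Pi$ and $\theta_I\in\mathbb R$ by
$$t_j=\tau_{i_j},\qquad \psi(\tau_{i_j})+\tfrac12(s_j-1)=\theta_I\qquad(j\le m),$$
together with $x_{n+1}-\frac54=\theta_I$ when $n$ is even. As all $i_j$ tend to infinity, each $s_j$ tends to $1/m$ for odd $n$ and to $1/(4m+2)$ for even $n$. So $z_I\in\operatorname{ri}S$ whenever all $i_j\ge i_0$, where $i_0$ depends only on $n$. By (5), $H_K(z_I+v)=\theta_I+\gamma(v)$ for small $v$. This gives $\Omega(K^m)$ distinct local minimizers.

*Proof of (b).* Put $\delta:=2^{1-\kappa_0K}$ and take $b\le\min\{B,1+\delta\}$. Run the procedure on the corresponding $g$, and use the notation above for the run that it returns. Define
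$$A_I:=\frac1m\sum_{j}\Big[\psi(\tau_{i_j})+\psi'(\tau_{i_j})(t_j-\tau_{i_j})+\tfrac12(s_j-1)\Big],\qquad g_I:=\max\{g,A_I+\delta\}.$$
The affine function $A_I$ is $1$-Lipschitz, so $g_I$ is convex and $B$-Lipschitz. It coincides with $g$ outside the closed set $W_I:=\{A_I+\delta\ge g\}$.

Bounding the maximum in $g$ from below by the average, we find that every point of $W_I$ satisfies
$$\psi(t_j)-\psi(\tau_{i_j})-\psi'(\tau_{i_j})(t_j-\tau_{i_j})\le2m\delta\qquad(j\le m).$$
If $|t_j-\tau_{i_j}|\ge\tau_{i_j}/3$, the left side is at least $\mu\tau_{i_j}^2$ for an absolute constant $\mu>0$. Since $\tau_i\ge\frac12(\frac5{16})^i$, there is $r=\Omega(K)$ with $r\le\min_j r_j$ and $\mu\tau_i^2>2m\delta$ for all $i\le r$. The intervals $[\frac23\tau_i,\frac43\tau_i]$ are disjoint, because $\tau_{i+1}\le\frac38\tau_i$. Hence the sets $W_I$ with $I\in\{i_0,\dots,r\}^m$ are disjoint.

Suppose that the procedure makes fewer than $(r-i_0+1)^m-1$ queries. Then some $W_I$ contains neither a query point nor $x^{K+1}$. On $g_I$ the procedure receives the same answers and returns the same points. But $H_K(z_I)=\theta_I=A_I(z_I)$, so (6) gives
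$$(H_K-g_I)(z_I)\le-\delta<-\eta=(H_K-g_I)(x^{K+1}).$$
Thus $x^{K+1}$ violates (3) for $g_I$, a contradiction. $\square$

### 4.2 A program for which no large slope helps

For Lipschitz $g$, Corollary 6.1 will show that a large $C$ restores linear growth. This remedy can fail for the non-Lipschitz programs that motivate DCECAM.

**Theorem 4.2** *Let $n\ge4$ and $L=3n/2$. There are continuous convex functions $f,g$ on $S$, with $f$ being $L$-Lipschitz, such that the following holds for every $C>L$. In every run of DCECAM, $H_K$ has at least $\kappa K^{\lfloor n/2\rfloor}$ local minima in $\operatorname{ri}S$ for all large $K$, where $\kappa=\kappa(n,C)>0$.*

Proof. Split $\{1,\dots,n\}$ into blocks $J_1,\dots,J_m$ of size two, the last having size one if $n$ is odd. Let $F_j$ be the face of $S$ with index set $\bar J_j:=J_j\cup\{n+1\}$. Put
$$s(x):=\sum_{i\le n}x_i,\qquad \sigma(x):=\min_j\sum_{i\notin\bar J_j}x_i.$$
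Let $\omega(s):=s^{3/2}$, and let $\bar\omega$ be its piecewise linear interpolant at $0$ and at the points $4^{-i}$, $i\ge0$. Define
$$f:=\bar\omega(s),\qquad g:=\omega(s)-\sqrt\sigma .$$
Both functions are convex, since $\sigma$ is concave. Both $f$ and $\omega(s)$ are $L$-Lipschitz. We have $\varphi\ge\sqrt\sigma$ and $\varphi^*=0$. There are infinitely many minimizers, so (1) gives $\alpha_k<0$ for all $k$. Put $\eta:=-\alpha_K$. Constants in this proof may depend on $n$ and $C$.

*Step 1: every $x^k$ has $\sigma=0$ or $\sigma\ge C^{-2}$.* Suppose that $0<\sigma(x)<C^{-2}$, with the minimum attained at $j$. Move the mass of $x$ outside $\bar J_j$ to one coordinate in $J_j$. This increases $g$ by $\sqrt\sigma$ and increases $H_k$ by at most $C\sigma<\sqrt\sigma$. So $x$ does not satisfy (3).

*Step 2: $K=O(1/\eta)$.* By (4), $u_k\ge\varphi(x^k)+\eta$ for $\nu<k\le K$. Consider the points with $\lambda\le u_k<2\lambda$, where $2\lambda<1/C$. They are $\lambda/(2C)$-separated, they satisfy $\bar\omega(s)-\omega(s)<2\lambda$, and by Step 1 they lie on the faces $F_j$.

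For $a=4^{-i}$ and $s\in[a/4,a]$, scaling shows that $\bar\omega(s)-\omega(s)$ is at least a constant times $a^{1/2}\operatorname{dist}(s,\{a/4,a\})$. On each face, the points with $s$ in this range therefore lie in two strips of length at most $a$ and width $O(\lambda a^{-1/2})$. If $a\ge\lambda^{2/3}$, these strips contain $O(a^{1/2}/\lambda)$ points. The region $s\le\lambda^{2/3}$ contains $O(\lambda^{-2/3})$ points. Summing over $a$ gives $O(1/\lambda)$.

We now sum over $\lambda=\eta,2\eta,\dots$. By (2), only $O(1)$ points have $u_k\ge1/(2C)$, and the claim follows.

*Step 3: a family of vectors.* Let
$$U:=\{y\in\mathbb R^{n+1}:\text{ for each }k\le K\text{ there is }i\text{ with }l_i(x^k)\le y_i\}.$$
This set is closed, and
$$H_K(x)\le C\max_i\,(y_i+x_i)\qquad\text{for }y\in U,\ x\in\Pi.\tag{7}$$
Fix $a=4^{-i}<1/(3nC^2)$ and put $A:=\omega(a)/C$. Choose points $p^j\in F_j$ with
$$s(p^j)=a,\qquad p^j_i\ge\frac{na}{2(n+1)}\quad(i\in J_j).$$
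For each block of size two, $p^j$ ranges over a segment of length $a/(n+1)$. Define $y_i:=A-p^j_i$ for $i\in\bar J_j$. The definitions agree at $i=n+1$.

We claim that $y\in U$. If $x^k\in F_j$, then $h_k(p^j)\le f(p^j)=CA$, and the minimum in $h_k(p^j)$ is attained at some $i\in\bar J_j$. Thus $l_i(x^k)\le y_i$. If $x^k$ lies on none of the faces, then $s:=s(x^k)\ge C^{-2}$ by Step 1. Some $i\le n$ has $x_i^k\ge s/n$, and $f(x^k)\le s$. Hence
$$l_i(x^k)\le\frac sC-\frac sn\le-\frac s{3n}<-a\le y_i.$$

*Step 4: these vectors can be decreased only slightly within $U$.* Suppose that $y-\delta\in U$, where $0\le\delta_i\le a/8$ for all $i$. Fix $j$ and let $d$ be the mean of $\delta_i$ over $\bar J_j$. Define $p'\in F_j$ by $p'_i:=p^j_i+\delta_i-d$ for $i\in\bar J_j$.

The number $y_i-\delta_i+p'_i$ equals $A-d$ for $i\in\bar J_j$, and is at most $A-a/4$ for the other indices. By (7), and since $\gamma(p^j-p')\le d$,
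$$\omega(a)-Cd\ \ge\ H_K(p')\ \ge\ g(p')-\eta\ \ge\ \omega(a)-Ld-\eta.$$
So $d\le\eta/(C-L)$. As $j$ was arbitrary, every $\delta_i$ is at most $\rho:=3\eta/(C-L)$. By Step 2, $\rho=O(1/K)$.

*Step 5: the local minima.* Let $K$ be so large that $\rho<a/8$. Among the vectors $\delta$ of Step 4 take one with the largest sum, and put $y':=y-\delta$. For each $i$, the vector $y'-te_i$ lies outside $U$ for all small $t>0$. Hence some support vector equals $y'$ in coordinate $i$ and strictly exceeds it in all the others.

Let $z_i:=\theta-y'_i$, with $\theta$ chosen so that $z\in\Pi$. The support vectors just found, together with (7), give $H_K(z)=C\theta$ and $H_K(z+v)\ge C\theta+C\gamma(v)$ for small $v$. So $z$ is a local minimizer on $\Pi$.

If $\delta$ were zero, we would have
$$z_i=p_i^j-\frac{(m-1)a}{n+1}\ge\frac a{2(n+1)}\qquad(i\in\bar J_j).$$
The vector $\delta$ changes each coordinate by at most $\rho$, so $z\in\operatorname{ri}S$ for large $K$.

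Finally, let the points $p^j$ range over grids of step $2\rho$ on their $\lfloor n/2\rfloor$ segments. Different choices give different $y'$, and hence different $z$, because $y_i'=H_K(z)/C-z_i$. There are $\Omega(\rho^{-\lfloor n/2\rfloor})=\Omega(K^{\lfloor n/2\rfloor})$ choices. $\square$

## 5 The proposed algorithm

In both constructions the method evaluates $f$ at closely spaced boundary points whose support functions remain active far inside the domain. By Theorem 4.1(b), a remedy has to change the iterates. We keep the DC order for choosing a point $y$, but we evaluate $f$ at a point of the following kind.

**Definition 5.1** *A point $z\in D$ is $B$-stable for $H$ if $H(x)\ge H(z)-B\gamma(z-x)$ for all $x\in D$.*

**Algorithm 5.1** ***Safeguarded DCECAM***

Input: constants $L<B<C$ and a precision $0<\varepsilon\le C/2$.

- *Step 0. (Initialisation)* Evaluate $f$ at the vertices of $D$ and set $k:=\nu$.
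- *Step 1. (DC order)* Find a minimizer $y$ of $H_k-g$ on $D$.
- *Step 2. (Safeguard)* Find a minimizer $z$ of $H_k(x)+B\gamma(y-x)$ on $D$. Take $z:=y$ if $y$ is one.
- *Step 3. (Stopping criterion)* Evaluate $u:=f(z)-H_k(z)$. If $u\le\varepsilon$, return $y$.
- *Step 4. (Update)* Set $x^{k+1}:=z$ and $k:=k+1$, and go to Step 1.

Step 2 requires no function evaluations. If $g$ is $B$-Lipschitz, then
$$H_k(x)\ge H_k(y)+g(x)-g(y)\ge H_k(y)-B\gamma(y-x).\tag{8}$$
In that case $z=y$, and the iterates are those of DCECAM.

**Lemma 5.1** *At every iteration $z$ is $B$-stable for $H_k$, and*
$$\Delta(y)+(B-L)\gamma(y-z)\le u.\tag{9}$$

Proof. Stability follows from the minimality of $z$ and the inequality $\gamma(y-x)\le\gamma(y-z)+\gamma(z-x)$. Minimality also gives $H_k(z)\le H_k(y)-B\gamma(y-z)$, while $f(z)\ge f(y)-L\gamma(y-z)$. Subtract, and use $f(y)-H_k(y)=\varphi(y)-\alpha_k\ge\Delta(y)$. $\square$

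## 6 Convergence and complexity of the algorithm

From now on, constants depend only on $D$, $L/C$ and $B/C$, unless stated otherwise. In particular they do not depend on $g$.

At time $K$, the *cell* of $x^i$ is $V_i:=\{x\in D:h_i(x)=H_K(x)\}$. Two points are *neighbors* if their cells meet. We write $d_i$ for the distance from $x^i$ to the nearest other point among $x^1,\dots,x^K$. The next lemma adapts the packing argument of [11, 12].

**Lemma 6.1** *Let $B<C$ and $\delta>0$, and let $x^1,\dots,x^K$ be distinct. Suppose that each $x^k$, $k\ge2$, is either $B$-stable for $H_{k-1}$ or at distance at least $\delta$ from all earlier points. Then, with constants that also depend on $\delta$:*

*(a) $|w-x^i|\le c_1d_i$ for all $w\in V_i$;*

*(b) neighbors satisfy $|x^i-x^j|\le c_2\min\{d_i,d_j\}$, and each point has $O(1)$ neighbors;*

*(c) each cell contains $O(1)$ corners, and only $O(1)$ corners of $H_K$ are not corners of $H_{K-1}$.*

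Proof. (a) Let $x^j$ be nearest to $x^i$, and let $k:=\max\{i,j\}$. If $x^k$ is not stable, then $d_i\ge\delta$ and the claim follows from the boundedness of $D$. Otherwise note that $|x^k-x^i|\le d_i$, and that $u_k\le2Cd_i$ by (2). For $w\in V_i$,
$$f(x^i)-C\gamma(x^i-w)\ge H_{k-1}(w)\ge f(x^k)-u_k-B\gamma(x^k-w)\ge f(x^i)-4Cd_i-B\gamma(x^i-w).$$
Hence $\gamma(x^i-w)\le4Cd_i/(C-B)$.

(b) If $w\in V_i\cap V_j$, then (1) shows that $|x^i-w|$ and $|x^j-w|$ are within a constant factor of each other. Together with (a), this gives the first claim. The neighbors of $x^i$ therefore lie within $c_2d_i$ of it, and each has $d_j\ge d_i/c_2$. Comparing volumes bounds their number.

(c) Near each point of $V_i$, the function $H_K$ is the maximum of the support functions of $x^i$ and its neighbors. Form the arrangement of the facet hyperplanes of $D$ and the hyperplanes on which two distinct affine pieces of these functions agree. It has $O(1)$ vertices. Every other point of $V_i$ is the midpoint of a segment in $D$ on which $H_K$ is affine, so it is not a corner.

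Outside $V_K$ the functions $H_K$ and $H_{K-1}$ agree locally. Thus all new corners lie in $V_K$. $\square$

The lemma also gives the other side of the threshold in Theorem 4.1, and shows that superlinear growth requires a minimizer on the boundary.

**Corollary 6.1** *DCECAM, without the safeguard, creates $O(1)$ corners per iteration, and so can be run with $O(1)$ evaluations of $g$ per iteration, in each of the following cases:*

*(a) $g$ is $B$-Lipschitz with $B<C$;*

*(b) all global minimizers of $\varphi$ lie in $\operatorname{ri}D$. In this case the constant may also depend on $f$, $g$ and $C$.*

Proof. Case (a) follows from (8) and Lemmas 3.1 and 6.1.

In case (b), fix $B\in(L,C)$. By compactness there are $\rho>0$ and $0<\delta_0\le(B-L)\rho$ such that $\Delta(y)\le\delta_0$ implies $y+v\in D$ whenever $\gamma(v)\le\rho$. Let $\xi$ be a subgradient of $g$ at such a point $y$. For $\gamma(v)=\rho$,
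$$\langle\xi,v\rangle\le g(y+v)-g(y)\le f(y+v)-f(y)+\Delta(y)\le B\gamma(v).$$
By homogeneity $\langle\xi,v\rangle\le B\gamma(v)$ for all $v$. So $g(y)-g(x)\le B\gamma(y-x)$ on $D$, and (8) shows that iterates with $\Delta\le\delta_0$ are stable. By (4) and (2), every other non-initial iterate is at distance at least $\delta_0/(2C)$ from the earlier points. Lemma 6.1 applies. $\square$

We compare the number of iterations with the following quantity.

**Definition 6.1** *A finite set $P\subset D$ is a saw-tooth certificate if $\max_{p\in P}h_p-g\ge\varphi^*-\varepsilon$ on $D$. The least size of such a set is denoted by $K^*(\varepsilon)$.*

Suppose that a deterministic method knows $g$ and finds an $\varepsilon$-minimizer for every $C$-Lipschitz first component. Then it needs at least $K^*(\varepsilon)-1$ values of $f$. Indeed, let $P$ consist of its query points and its output. The $C$-Lipschitz function $\max_{p\in P}h_p$ agrees with $f$ on $P$, so the same output must be correct for it. This makes $P$ a certificate.

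**Theorem 6.1** *Let $f$ be $L$-Lipschitz, $g$ continuous and convex, $L<B<C$ and $0<\varepsilon\le C/2$. Algorithm 5.1 returns a point $y$ with $\varphi(y)\le\varphi^*+\varepsilon$ after*
$$O\big(K^*(\varepsilon)+\log(C/\varepsilon)\big)$$
*iterations. Each iteration needs one evaluation of $f$ and $O(1)$ evaluations of $g$.*

Proof. Correctness follows from (9). The last assertion follows from Lemmas 3.1, 5.1 and 6.1.

To count the iterations, scale so that $C=1$. Say that a non-final iteration has *level* $\lambda\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ if $\lambda<u\le2\lambda$. There are $O(\log(1/\varepsilon))$ levels. By (2), the points $z$ of level $\lambda$ are $\lambda/2$-separated. By (9), the corresponding points $y$ satisfy $\Delta(y)\le2\lambda$ and $|y-z|=O(\lambda)$.

Let $P$ be a smallest certificate. For each $x\in D$ choose $p(x)\in P$ with
$$h_{p(x)}(x)\ge g(x)+\varphi^*-\varepsilon=f(x)-\Delta(x)-\varepsilon.\tag{10}$$
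By (1), $|p(x)-x|=O(\Delta(x)+\varepsilon)$. At level $\lambda$, the point $p:=p(y)$ therefore satisfies $|p-y|\le c_3\lambda$ for a constant $c_3$. Put $M:=n(2c_3+9)$.

*Iterations near a vertex.* Write $y$ as a convex combination of $n+1$ vertices $v^1,v^2,\dots$ of $D$, with weights $\beta_1\ge\beta_2\ge\cdots\ge0$. Then $|y-v^1|=O(\beta_2)$ and $y\pm\beta_2(v^1-v^2)\in D$. So either $y$ is within $O(\lambda)$ of a vertex, or there is $v$ with $|v|=M\lambda$ and $y\pm v\in D$. By separation, the first case occurs $O(1)$ times per level.

*The remaining iterations.* By convexity we may choose the sign of $v$ so that $g(y+v)\ge g(y)$. Then $\Delta(y+v)=O(\lambda)$, so $p':=p(y+v)$ lies within $O(\lambda)$ of $y$. On the other hand, (10) gives
$$f(p')-\gamma(p'-y-v)\ge g(y)+\varphi^*-\varepsilon\ge f(y)-3\lambda.$$
Consequently
$$M\lambda/n\le\gamma(-v)\le\gamma(y-p')+\gamma(p'-y-v)\le2|p'-y|+3\lambda.$$
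Hence $|p'-y|\ge(c_3+3)\lambda$ and $|p-p'|\ge3\lambda$.

Order $P$ so that each point is as far as possible from the set of its predecessors [9]. Let $r(\cdot)$ denote that distance, with the value $\infty$ for the first point. Every point of $P$ is within $\lambda$ of a point with $r>\lambda$. Applying this to $p$ and $p'$ gives two distinct such points, both within $O(\lambda)$ of $z$. The later of the two, say $\hat p$, has $\lambda<r(\hat p)=O(\lambda)$. We charge the iteration to $\hat p$.

A point of $P$ can be charged at only $O(1)$ levels, and by separation only $O(1)$ times at each. So there are $O(|P|)$ remaining iterations. $\square$

## 7 Implementation of the algorithm

Steps 1 and 2 are global minimization problems, but neither requires a pass through all the cells.

**Theorem 7.1** *Under the assumptions of Theorem 6.1, each iteration of Algorithm 5.1 can be carried out with $O(1)$ function evaluations and $O(\log(C/\varepsilon))$ exact arithmetic operations and comparisons.*

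Proof. Write $\Lambda:=\log(C/\varepsilon)$.

*Cells.* We store the neighbors of each point. Along a segment from $w$ to $x^i$, the function $h_i$ increases at the largest rate possible for a $C$-Lipschitz function. So every $h_i-h_j$ is nondecreasing along that segment.

It follows that $V_i$ is star-shaped about $x^i$. So is the set $V_i'\supset V_i$ of points of $D$ where $h_i$ dominates the support functions of its neighbors. The set $V_i$ is closed, and it is open in $V_i'$ because non-neighbors are strictly dominated on it. Hence $V_i=V_i'$.

Thus $V_i$ is a union of $O(1)$ faces of the arrangement in Lemma 6.1(c), and $H_k$ is affine on each of them. Evaluating $g$ at their vertices gives $\min_{V_i}(H_k-g)$. We keep these minima in a heap, which provides Step 1. By (2), $\log k=O(\Lambda)$.

*Searching.* We store the nonempty dyadic cubes in a quadtree, each with its number of points and a representative. By (2), $O(\Lambda)$ levels suffice to separate the points.

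Given $x\in D$ and a constant $c$, we can list $O(\Lambda)$ points that include all $x^i$ with $|x^i-x|\le cd_i$. Indeed, such a point is alone in its dyadic cube of side $s\in[d_i/2,d_i)$, and this cube is within $2cs$ of $x$. At each level only $O(1)$ cubes of side $s$ are within $2cs$ of $x$, and their parents have the same property at the preceding level. One descent of the tree finds them all in $O(\Lambda)$ operations.

*The safeguard.* Let $z\in V_i$ be any minimizer in Step 2. By (9), (1) and Lemma 6.1(a),
$$(B-L)\gamma(y-z)\le f(z)-h_i(z)\le2Cc_1d_i.$$
So $|x^i-y|=O(d_i)$, and a search around $y$ lists $x^i$. On each listed cell, Step 2 amounts to $O(1)$ linear programs of bounded size.

*Updating.* Suppose that $h_z\ge h_i$ at some point $w$ of an old cell $V_i$. The segment $[x^i,w]$ lies in $V_i$ and contains a point where $h_z=h_i$. So $x^i$ becomes a neighbor of $z$. Conversely, every neighbor of $z$ has such a point in its old cell.

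By Lemma 6.1(b) there are $O(1)$ such cells, and a search around $z$ lists them all. We identify them with one test of bounded size per listed cell. No other cell changes, and the only neighbor that an old point can gain is $z$. The update therefore needs $O(1)$ evaluations of $g$, $O(1)$ heap operations and one insertion in the quadtree. $\square$

## 8 Discussion and concluding remarks

A steep second component does not by itself make a DC program expensive. The expense comes from following the order (3) exactly near the boundary. On the programs of Theorem 4.1(b) this requires $\Omega(K^{\lceil n/2\rceil})$ evaluations of $g$, whereas $K$ safeguarded iterations always require $O(K)$.

Our constants depend at least exponentially on $n$, and we have made no numerical experiments. The optimality statement in Section 6 concerns methods that use only a Lipschitz bound for $f$, as cutting angle methods do. It does not apply to methods that exploit the convexity of $f$, such as those in [13, 14].

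The exponent in Theorem 4.1(a) is the largest possible for every $n\ge3$, and the exponent in Theorem 4.2 is the largest possible for even $n$. For odd $n$ we do not know the fastest growth that a single program can force for all large $C$.
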